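\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\nnreals}{\mathbb{R}_{\ge 0}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\act}{\mathsf{Act}}
\newcommand{\bad}{\mathsf{Bad}}
\newcommand{\goal}{\mathsf{Goal}}
\newcommand{\mar}{\mathsf{mar}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tower}{\textsc{Tower}}
\newcommand{\expspace}{\textsc{ExpSpace}}

\begin{document}
\title{An Ounce of Jitter:\\ Approximating the Delay Margin of Timed Games
Controlled through an Unbounded FIFO Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Ounce of Jitter}
\institute{}
\maketitle

\begin{abstract}
Timed games under delayed control are undecidable in general, and the known algorithm needs a bound on the number of pending actions. We remove this bound for controllers that act through a channel: the plant does not see actions being scheduled, and they are executed in order, each after a delay that the environment picks from an interval~$[l,u]$.

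For every timed parity game and every slack~$\varepsilon>0$, we either synthesize a finite-state strategy with bounded schedules that wins under~$[l,u]$, or establish that no strategy at all wins under~$[l,u+\varepsilon]$. Hence the supremum of the tolerable~$u$, if finite, can be computed to any precision. This gap problem is \tower-complete. In the worst case, the running time and the number of pending actions needed to win are towers of exponentials of height linear in~$(u-l)/\varepsilon$.

Without slack, the problem is undecidable for all rationals~$l<u$, but for each rational~$l$ it is decidable for a dense set of computable irrational~$u>l$. If actions may overtake each other, even the gap problem is undecidable.
\end{abstract}

%-----------------------------------------------------------------------
\section{Introduction}

A command issued by a controller takes time to reach the plant. To study this effect in dense time, Larsen and Zimmermann~\cite{LZ25} introduced timed games under delayed control, in which actions wait in a schedule before they are executed. They proved these games undecidable, and gave a doubly-exponential algorithm for schedules whose size is bounded by a number given in unary. They also observed that no method for finding a sufficient bound can be complete. So a negative answer of their algorithm is inconclusive in general: the game might be won with a larger schedule.

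We show how to obtain conclusive answers for controllers that act through a communication channel. This setting differs from the general model in two ways. First, the plant learns of an action only when it arrives. Second, the delay is only known to lie in an interval~$[l,u]$. We call $l$ the \emph{latency} and $u-l$ the \emph{jitter}. The channel preserves the order of actions and has unbounded capacity, and the controller observes the plant perfectly. We build on the following lines of work.

\begin{description}
\item[{\sl Control and Monitoring under Delay:}]
Chen et al.~\cite{CFLMZ21} solve discrete safety games under delayed control, and Fr\"anzle et al.~\cite{FKWZ25} relate such games to delay games. In discrete time, the delay itself bounds the number of pending actions. Order-preserving channels with latency and jitter are used in~\cite{FGLZ24} for monitoring in dense time.

\item[{\sl Robustness and Sampling:}]
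Fr\"anzle~\cite{F99} showed that ``an ounce of realism'', in the form of noise, makes robust instances of an undecidable verification problem solvable. Our main theorem is of this kind. Trading tolerance to delay for a periodic implementation is the idea behind the Almost ASAP semantics~\cite{DDR05}, and sampled control without delay is treated in~\cite{HK99}. Chatterjee, Henzinger, and Prabhu~\cite{CHP11} solve timed parity games with a given jitter, for a controller that proposes one action at a time.

\item[{\sl Long Words in Games:}]
The bounds on lookahead in delay games~\cite{HKT12,KZ16} replace words by equivalent short ones. We use an iterated form of this idea. Our lower bound uses Stockmeyer's nested counters~\cite{S74}. Non-elementary complexity is also known for alternating timed automata over bounded time~\cite{JORW10}, where it is caused by the time horizon.
\end{description}

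As an illustration, take the production system of~\cite{LZ25}. A box spends between $8$ and $10$ seconds at each of the stations $\mathsf{On}$, $\mathsf{Hole}$, $\mathsf{Paint}$, and $\mathsf{Piston}$, and must be kicked while at the last one. It is certain to be there strictly between $20$ and $24$ seconds after entering $\mathsf{Hole}$. With latency~$13$, scheduling the kick $7.5$ seconds after the box enters $\mathsf{Hole}$ therefore tolerates a jitter of~$3$. For an arbitrary plant, one would like to know how much jitter the best controller tolerates, and how large a schedule it needs.

Our main result answers both questions up to an arbitrarily small slack. Given a timed parity game, an interval~$[l,u]$, and $\varepsilon>0$, we either compute a finite-state strategy with bounded schedules that wins under~$[l,u]$, or conclude that no strategy wins under~$[l,u+\varepsilon]$ (Theorem~\ref{thm:main}). The negative answer covers strategies with unbounded schedules, memory, and precision. The slack affects only the channel: the guards of the plant are not relaxed.

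The running time and the size of the schedule are bounded by a tower of exponentials of height $\lceil 2(u-l)/\varepsilon\rceil+4$, a height that does not depend on the latency. We prove that a height linear in $(u-l)/\varepsilon$ is necessary for both, already for reachability games with one clock (Theorem~\ref{thm:lower}).

Neither the slack nor the order of delivery can be dropped. The exact problem is undecidable for all rationals~$l<u$ (Theorem~\ref{thm:exact}), and with overtaking the problem is undecidable even with slack (Theorem~\ref{thm:overtake}). However, for fixed rational~$l$, there are only countably many~$u$ for which some game requires unbounded schedules, and the exact problem is decidable for every computable~$u$ outside a countable set of primitive recursive reals (Corollary~\ref{cor:generic}).

%-----------------------------------------------------------------------
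\section{Preliminaries}

We write $\lambda$ for the empty word. Let $\exp_0(p)=p$ and $\exp_{k+1}(p)=2^{\exp_k(p)}$. The class \tower{} consists of the problems solvable in time $\exp_{e(n)}(1)$ for an elementary function~$e$, and \tower-hardness refers to elementary reductions~\cite{S16}. We write $\poly$ for a fixed polynomial in the size of the input.

A \emph{timed word} is a finite or infinite sequence $\kappa=(a_1,s_1)(a_2,s_2)\cdots$ of letters with nondecreasing timestamps in~$\nnreals$, which tend to infinity if $\kappa$ is infinite. Its prefix with timestamps at most~$t$ is $\kappa_{\le t}$.

\subsection{Timed Automata}

A timed automaton $\aut=(L,\ell_0,\act,X,E,\mathsf{Inv})$ has finite sets of locations, actions, clocks, and edges, an initial location, and an invariant for each location~\cite{AD94}. An edge carries a guard, an action, and a set of clocks to reset. Guards and invariants are conjunctions of comparisons of clocks with rational constants, encoded in binary. A state is a location with a clock valuation. In a \emph{step}, time passes within the current invariant, and then an enabled edge is taken.

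A \emph{run} is a sequence of steps from $\ell_0$ with all clocks zero. For a run~$\rho$, we write $\rho_n$ for its first $n$ steps and $t_n$ for the time of the $n$-th step. Infinite runs are required to be time-divergent, i.e., $t_n\to\infty$.

Region equivalence, at a granularity dividing all constants, is a time-abstract bisimulation on the states. It has exponentially many classes, called regions~\cite{AD94}.

\subsection{Timed Games}

A timed game $\game=(\aut,\act_c,\act_u,\Omega)$ consists of a timed automaton, called the \emph{plant}, a partition of its actions into control actions and uncontrollable actions, and a coloring $\Omega\colon L\to\nats$. Every location has an uncontrollable \emph{idle} loop without guard or reset, so waiting forever is an infinite run. An infinite run is \emph{winning} if the largest color it visits infinitely often is even. Safety and reachability conditions are special cases.

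%-----------------------------------------------------------------------
\section{Timed Games under Delayed Control with Jitter}
\label{sec:model}

In this section, we define the model. In the terms of~\cite{LZ25}, scheduling actions are always enabled and leave the state of the plant unchanged, the set of delays is replaced by one interval, and the schedule is a FIFO queue.

A \emph{command}~$(a,s)$ schedules the control action~$a$ at time~$s$. A \emph{strategy}~$f$ maps each finite run to a timed word of commands. This word lists the commands scheduled so far, followed by those the controller plans to schedule if no further step occurs. Plans may be revised after every step, but the past may not: if $\rho'$ extends $\rho$ by a step at time~$t$, then
\begin{equation}\label{eq:strategy}
f(\rho')=f(\rho)_{\le t}\cdot\kappa'\quad\text{for some $\kappa'$ whose timestamps are at least $t$.}
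\end{equation}
Thus the controller may react instantly and schedule any finite number of actions at once. The commands with timestamps below~$t$ depend only on the steps before time~$t$.

Along an infinite run~$\rho$, the commands scheduled before the $n$-th step are $\kappa_n=f(\rho_{n-1})_{\le t_n}$. Each $\kappa_n$ is a prefix of $\kappa_{n+1}$. Let $\kappa$ be their limit, and let $I=[l,u]$ with $0\le l\le u<\infty$. The run~$\rho$ is an \emph{$I$-outcome} of~$f$ if
\begin{itemize}
\item it has as many steps with control actions as $\kappa$ has commands, and
\item if the $i$-th such step is the $n$-th step of~$\rho$, then $\kappa_n$ has an $i$-th command~$(a,s)$, the step is labeled by~$a$, and $t_n-s\in I$.
\end{itemize}
We say that this step \emph{executes} the command. The strategy \emph{wins under~$I$} if all its $I$-outcomes are winning, and then $\game$ is \emph{won under~$I$}. The \emph{schedule} consists of the commands that are pending, i.e., scheduled and not yet executed. A strategy has \emph{schedules bounded by~$B$} if no outcome ever has more than $B$ pending commands.

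\begin{remark}\label{rem:lazy}
Our algorithm applies to all plants. The plants in our lower bounds accept every control action in every state and never stop time: their invariants only force an uncontrollable edge at certain integer times. Consider a finite run of such a plant that executes commands as required above and in which no pending command is older than~$u>0$. It extends to an outcome: execute all further commands with delay exactly~$u$, take the forced edges, and idle once per time unit. Time diverges, as a command executed in this way before time~$t+u$ was scheduled before time~$t$. We call this the \emph{lazy continuation}.
\end{remark}

Since the plant does not see the scheduling, a controller can hold back its commands and attribute the extra delay to the channel. Call a strategy \emph{$\eta$-sampled} if all its timestamps are multiples of~$\eta$ and those of $\kappa'$ in~\eqref{eq:strategy} always exceed~$t$. Equivalently, at each time~$k\eta$ it schedules a finite word, called a \emph{burst}, that is determined by the steps strictly before~$k\eta$.

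\begin{lemma}\label{lem:postpone}
\begin{enumerate}
\item Let $u\le u'$ and $u-l\le u'-l'$. If $f$ wins under $[l',u']$, then $f$ with all commands postponed by $\max\{0,l'-l\}$ wins under~$[l,u]$.
\item If $\game$ is won under $[l,u+\eta]$ with $\eta>0$, then an $\eta$-sampled strategy wins under~$[l,u]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ win under~$I'$, let $I=[l,u]$, and let $\pi\colon\nnreals\to\nnreals$ be nondecreasing with $\pi(s)\ge s$ and $I+\pi(s)-s\subseteq I'$ for all~$s$. Define $g(\rho)=\pi(f(\rho))$, where $\pi$ is applied to the timestamps. In the situation of~\eqref{eq:strategy}, $g(\rho)_{\le t}$ is a prefix of $\pi(f(\rho)_{\le t})$, the rest of the latter has timestamps above~$t$, and those of $\pi(\kappa')$ are at least~$\pi(t)$. So $g$ is a strategy.

Fix an infinite run. Then $\kappa^g_n$ is a prefix of $\pi(\kappa^f_n)$, which is a prefix of $\kappa^g_m$ as soon as $m>n$ and $t_m\ge\pi(t_n)$. Hence $\kappa^g=\pi(\kappa^f)$. As $t_n-\pi(s)\in I$ implies $t_n-s\in I'$, every $I$-outcome of~$g$ is an $I'$-outcome of~$f$. So $g$ wins under~$I$.

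For the first claim, take $\pi(s)=s+\max\{0,l'-l\}$. For the second, let $\pi(s)$ be the least multiple of~$\eta$ that is strictly larger than~$s$.
\qed
\end{proof}

The \emph{delay margin} of $\game$ at latency~$l$ is
\[
\mar(\game,l)=\sup\bigl(\{l\}\cup\{u\ge l\mid \game\text{ is won under }[l,u]\}\bigr).
\]
By Lemma~\ref{lem:postpone}, $\game$ is won under $[l,u]$ if $l\le u<\mar(\game,l)$, and it is not won if $u>\mar(\game,l)$. The \emph{gap problem} asks, given $\game$ and rationals $0\le l\le u$ and $\varepsilon>0$, to distinguish games that are won under $[l,u+\varepsilon]$ from games that are not won under~$[l,u]$.

In Section~\ref{sec:undec}, we show why we consider the gap problem and why we need a FIFO channel. We solve the gap problem in Section~\ref{sec:dec} and prove the lower bound in Section~\ref{sec:lower}.

%-----------------------------------------------------------------------
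\section{Undecidability without Slack or with Overtaking}
\label{sec:undec}

A \emph{queue machine}~$\mach$ has a finite set of states, including an initial and a halting state, and a queue over an alphabet~$\Gamma$ that initially holds a nonempty word~$o_0$. In its $i$-th move, it removes the first letter of the queue. This letter and the current state determine the next state and a nonempty word~$o_i$ that is appended. These machines simulate Turing machines by rotating the tape through the queue, so their halting problem is undecidable.

A plant that sees the scheduling, as in~\cite{LZ25}, can insist that $o_i$ is scheduled right after the $i$-th move, and thus simulate $\mach$ under every interval. Our plants cannot do so. Instead, we let the environment call for one audit, in which a deviation is exposed by delaying all commands as much as possible.

\begin{theorem}\label{thm:exact}
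Fix rationals $0\le l<u$. The following problems are undecidable: Given a safety game~$\game$ with two clocks, is $\game$ won under~$[l,u]$? Is $\mar(\game,l)\ge u$?
\end{theorem}

\begin{proof}
Given $\mach$, we construct a game that is won under $[l,u]$ if $\mach$ does not halt, and otherwise is not won under $[l,u-\theta]$ for some $\theta\in(0,u-l)$. The controller has to avoid a sink~$\bad$.

The control actions are $\Gamma\times\{0,1\}$, and we tag the letters of $o_i$ by $i\bmod 2$. The plant performs one move of~$\mach$ for each executed action, and enters $\bad$ if $\mach$ halts. After $i\ge0$ moves it stores the state of~$\mach$, the tagged word~$o_i$, and whether $i=0$. The moves reset the two clocks alternately. Let $x$ denote the clock holding the time since move~$i$ (since the start, if $i=0$), and $y$ the one holding the time since move~$i-1$.

At any time, an uncontrollable edge may start the audit, which ends the simulation and the resets. An execution during the audit is \emph{late} if $y>u$ or $i=0$. The audit leads to $\bad$
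\begin{enumerate}
\item if an action is executed while $x>u$,
\item if more than $|o_i|$ executions are late, or
\item by an uncontrollable edge, if $x>u$ and the word executed during the audit does not end with~$o_i$.
\end{enumerate}

Suppose $\mach$ does not halt. The controller schedules $o_0$ at time~$0$, schedules $o_i$ immediately after move~$i$, and does nothing else. Then the schedule is the queue of~$\mach$. In an audit, the whole queue is executed while $x\le u$, it ends with~$o_i$, and only the letters of~$o_i$ can be late. So the controller wins under~$[l,u]$.

Suppose $\mach$ halts after $N$ moves. Let $\src(j)<j$ be the index of the word~$o_i$ that contains the letter removed in move~$j$. This function is nondecreasing. Let $t_0=0$ and, for $1\le j\le N$, choose $t_j$ with
\[
\max\{t_{j-1},\,t_{\src(j)}+l\}<t_j<t_{\src(j)}+u.
\]
This is possible, as $t_{j-1}<t_{\src(j-1)}+u\le t_{\src(j)}+u$ for $j\ge2$. Choose $\theta>0$ such that $t_j-t_{j-1}>\theta$ and $l+\theta\le t_j-t_{\src(j)}\le u-\theta$ for all~$j$.

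Fix a strategy. We build a losing $[l,u-\theta]$-outcome. Assume that moves $1,\dots,i$ have been made at times $t_1,\dots,t_i$, and that each $o_j$ with $j<i$ was scheduled within $[t_j,t_j+\theta]$. Call the commands scheduled after move~$i$ \emph{new}. All pending and new commands have timestamps at least $t_{\src(i+1)}$, so the environment may wait until~$t_{i+1}$. If the new commands up to then spell~$o_i$ and have timestamps at most $t_i+\theta$, it executes the first pending command at time~$t_{i+1}$. The delay of this command lies in $[l,u-\theta]$. If this happens $N$ times, $\bad$ is reached.

Otherwise, the environment starts the audit at time~$t_{i+1}$ and continues lazily. If a new command, scheduled before or during the audit, has a timestamp above $t_i+\theta$, then the first rule applies. If not, all new commands were scheduled before the audit, so they spell a word $o'\ne o_i$. They are all late, since $t_i+u-\theta>t_{i-1}+u$ for $i>0$. If $|o'|>|o_i|$, the second rule applies. If $|o'|\le|o_i|$, the word executed during the audit is $wo'$, where $w$ is empty or ends with a letter of~$o_{i-1}$. That letter has the wrong tag, so $wo'$ does not end with~$o_i$, and the third rule applies.
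\qed
\end{proof}

Next, we drop the order. Outcomes \emph{with overtaking} are defined as in Section~\ref{sec:model}, except that any bijection between commands and control steps may be used. A command must still be scheduled before the step executing it, and the delay must lie in~$I$. We use the following result.

\begin{proposition}[\cite{C72}]
The following problem is undecidable: Given $n_0\in\nats$ and a function $g\colon\nats\to\nats$ of the form $g(n)=r_{n\bmod m}\cdot n$ with rationals $r_0,\dots,r_{m-1}$, is $g^k(n_0)=1$ for some~$k$?
\end{proposition}

\begin{theorem}\label{thm:overtake}
With overtaking, no algorithm distinguishes safety games that are won under $[0,4]$ from safety games that are not won under~$[0,3]$.
\end{theorem}

\begin{proof}
Given $g$ and~$n_0$, let $S_k=\{(n,n')\mid n=1\text{ or }n'\ne g(n)\}$ for $k\ge1$, and let $S_0$ additionally contain all pairs with $n\ne n_0$. These two sets are Presburger-definable and hence effectively semilinear~\cite{GS66}. So we can compute regular languages $R_k\subseteq\{a,b\}^*$ whose Parikh images are exactly the~$S_k$.

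The control actions are $a_0,\dots,a_5$. \emph{Window~$k$} is the time interval $[k,k+4]$ and belongs to $a_{k\bmod 6}$. The plant keeps track of the windows with a clock that is reset every time unit. It enters $\bad$ if an action is executed outside its windows, and it records which open windows have been used by their action. At time~$k+3$, if windows $k$ and $k+1$ are unused, the environment may start an audit, at most once per run. The plant then reads the executions belonging to these two windows as letters $a$ and~$b$. If the resulting word is in~$R_k$, an uncontrollable edge to $\bad$ is enabled during $(k+5,k+6)$.

If $g^k(n_0)\ne1$ for all~$k$, then scheduling $g^k(n_0)$ copies of $a_{k\bmod6}$ at each time~$k$ wins under~$[0,4]$, as no ordering of two consecutive bursts lies in~$R_k$.

Conversely, let $f$ win under~$[0,3]$, and let $\rho$ be the lazy continuation of the empty run. For each command $(a_i,s)$ along~$\rho$, the interval $[s,s+3]$ lies within one window of~$a_i$. Otherwise, some $t\in(s,s+3)$ is in no such window, and the environment can follow $\rho$ before time~$t$ and then execute the command. So each command belongs to a window~$k$ and has its timestamp in $[k,k+1]$. Let $c_k$ be the number of commands of window~$k$. If $(c_k,c_{k+1})\in S_k$, the environment can follow $\rho$ before time~$k+3$, start the audit, and at once execute the commands of both windows in an order from~$R_k$. Since $f$ wins, this is never the case. Hence $c_k=g^k(n_0)\ne1$ for all~$k$.
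\qed
\end{proof}

%-----------------------------------------------------------------------
\section{Decidability up to Slack for Unbounded Schedules}
\label{sec:dec}

By Lemma~\ref{lem:postpone}, slack allows us to consider only sampled strategies. This bounds the number of pending bursts, but not their length. Moreover, the environment may spread a burst over several sampling periods while the controller watches and reacts, so the effect of a burst as a whole does not determine how it can be used. We show that bursts of bounded length suffice nevertheless.

Fix a game~$\game$, a rational $\eta>0$, and multiples $l\le u$ of~$\eta$. After dividing all constants by~$\eta$, we may assume $\eta=1$. Let $J=u-l$. \emph{Round~$k$} is the time interval $[k,k+1)$.

We first describe the plant during one round. A \emph{segment} from a state is a finite sequence of steps at relative times in $[0,1)$, followed by the passage of time until~$1$. For regions $q,q'$, words $x,y\in\act_c^*$, and a color~$c$, we write $q\xrightarrow{x,y,c}q'$ if there is a segment from a state in~$q$ to a state in~$q'$ such that
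\begin{itemize}
\item its control actions at time~$0$ spell~$x$,
\item its control actions at times in $(0,1)$ spell~$y$, and
\item $c$ is the largest color it visits, including that of its first state.
\end{itemize}

Add a clock~$r$ that is zero at the start of the segment, and take regions at a granularity that also divides~$1$. Since region equivalence is a bisimulation, such a segment exists from \emph{every} state in~$q$ if it exists from one.

Now view the region graph for $r\le1$, with edges of the plant allowed only for $r<1$, as a finite automaton over~$\act_c$. Time transitions and uncontrollable edges are silent, and the states also record the largest color visited. For $w\in\act_c^*$, let $h(w)$ consist of the relation that $w$ induces on the states of this automaton, and of a bit telling whether $w$ is empty. Then $h$ is a morphism into a finite monoid~$H$ with $2\le|H|\le\exp_2(\poly)$. A segment corresponds to a path that reads $x$ and still has $r=0$, takes a time transition to $r>0$, and then reads~$y$ and ends with $r=1$. Hence $q\xrightarrow{x,y,c}q'$ depends on $x$ and $y$ only through $h(x)$ and~$h(y)$.

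The \emph{burst game} is a turn-based parity game with positions $(q,w_1,\dots,w_u)$. Here, $q$ is the region at the start of a round and $w_i\in\act_c^*$ is the unexecuted part of the burst scheduled $i$ rounds earlier. It starts in the initial region with all words empty. In each round, the controller picks a burst $w_0\in\act_c^*$. Then the environment picks factorizations $w_i=x_iy_iz_i$ for $0\le i\le u$, a color~$c$, and a region~$q'$ such that
\begin{description}
\item[(R1)] $x_i=y_i=\lambda$ for $i<l$, and $y_u=z_u=\lambda$,
\item[(R2)] for $i>j$, if $y_iz_i\ne\lambda$ then $x_j=\lambda$, and if $z_i\ne\lambda$ then $y_j=\lambda$, and
\item[(R3)] $q\xrightarrow{x_u\cdots x_0,\ y_u\cdots y_0,\ c}q'$.
\end{description}
The round has color~$c$, and the next position is $(q',z_0,\dots,z_{u-1})$. The controller wins a play if the largest color occurring infinitely often is even, or if the environment has no move. Intuitively, $x_i$ is executed at the first instant of the round, $y_i$ in the rest of the round, and $z_i$ later. So (R1) says that delays lie in~$[l,u]$, and (R2) that older bursts are executed first.

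\begin{lemma}\label{lem:burst}
A $1$-sampled strategy wins $\game$ under $[l,u]$ if and only if the controller wins the burst game.
\end{lemma}

\begin{proof}
Take a winning strategy for the burst game. At time~$k$, cut the run so far into its $k$ rounds, read off the corresponding play, and schedule the burst that the strategy prescribes. If the run corresponds to no play consistent with the strategy, schedule nothing. By induction over the rounds, every outcome corresponds to an infinite consistent play. Both have the same largest color occurring infinitely often, so the outcome is winning.

Conversely, take a winning sampled strategy~$f$. The controller maintains a run that ends in the current region of the play, and picks the burst that $f$ schedules after this run. It then extends the run by a segment witnessing (R3), which exists from every state of the region and which we let begin with an idle step. An infinite play thus yields an infinite run. By (R1) and (R2) this run is an $[l,u]$-outcome of~$f$, so the play is winning.
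\qed
\end{proof}

A burst is cut by the end of a round at most $J$ times. Accordingly, we define the \emph{$m$-type} of a word~$w$ by
\[
\tp_0(w)=h(w),\qquad
\tp_{m+1}(w)=\{(h(x),h(y),\tp_m(z))\mid w=xyz\}.
\]
Let $B_0=\exp_J(4|H|^3)$.

\begin{lemma}\label{lem:types}
Every word has the same $J$-type as a word of length less than~$B_0$.
\end{lemma}

\begin{proof}
Let $e=h(\lambda)$. Only the empty word is mapped to~$e$, so $(e,e,\tp_m(w))$ is the only triple in $\tp_{m+1}(w)$ that starts with~$e,e$. Hence $\tp_{m+1}(w)$ determines $\tp_m(w)$, and thus also~$h(w)$. For a letter~$a$, we have
\begin{align*}
\tp_{m+1}(aw)={}&\{(h(a)\mu,\nu,\tau)\mid(\mu,\nu,\tau)\in\tp_{m+1}(w)\}\\
&\cup\{(e,h(a)\nu,\tau)\mid(e,\nu,\tau)\in\tp_{m+1}(w)\}\cup\{(e,e,\tp_m(aw))\}.
\end{align*}
By induction on~$m$, the letter~$a$ and $\tp_m(w)$ therefore determine $\tp_m(aw)$.

The number of $m$-types is at most~$T_m$, where $T_0=|H|$ and $T_{m+1}=2^{T_m^3}$. As $4T_{m+1}^3\le2^{4T_m^3}$, we have $T_J\le B_0$. So a word of length at least~$B_0$ has two suffixes of the same $J$-type. Replacing the longer one by the shorter one preserves the $J$-type of the word.
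\qed
\end{proof}

\begin{lemma}\label{lem:short}
If the controller wins the burst game, then it wins using only bursts of length less than~$B_0$.
\end{lemma}

\begin{proof}
Let $d(i)=\min\{J,u-i\}$. Call two positions \emph{equivalent} if they have the same region and, for every~$i$, their $i$-th words have the same $d(i)$-type. Consider equivalent positions with words $w_i$ and~$w_i'$, and bursts $w_0,w_0'$ of the same type for $d(0)=J$. Given a move of the environment with factorizations $w_i=x_iy_iz_i$, we factorize $w_i'=x_i'y_i'z_i'$ as follows.
\begin{itemize}
\item If $i<l$, let $z_i'=w_i'$. Here, $d(i+1)=d(i)$.
\item If $l\le i<u$, then $d(i)=d(i+1)+1$. By the definition of types, there is a factorization with $h(x_i')=h(x_i)$, $h(y_i')=h(y_i)$, and $\tp_{d(i+1)}(z_i')=\tp_{d(i+1)}(z_i)$.
\item If $i=u$, let $x_i'=w_i'$.
\end{itemize}
In all cases, corresponding factors have the same image under~$h$, and (R1)--(R3) depend only on these images. So we obtain a legal move with the same color, and the two successor positions are equivalent.

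The controller now maintains an auxiliary play that is consistent with its winning strategy and whose position is equivalent to the actual one. When the strategy picks a burst there, the controller picks a short burst of the same $J$-type in the actual play, using Lemma~\ref{lem:types}. It transfers the answer of the environment to the auxiliary play as above. The two plays have the same colors, so the actual play is winning.
\qed
\end{proof}

We can now state our main result. We call a strategy \emph{finite-state} if, once per period, it looks up a burst in a finite table and schedules it after a fixed offset. The table is indexed by the current region and by the unexecuted parts of the earlier bursts.

\begin{theorem}\label{thm:main}
There is an algorithm that, given a timed parity game~$\game$ and rationals $0\le l\le u$ and $\varepsilon>0$, either
\begin{itemize}
\item returns a finite-state strategy that wins under $[l,u]$ with schedules bounded by a number~$B$, or
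\item correctly reports that no strategy wins under $[l,u+\varepsilon]$.
\end{itemize}
Its running time and $B$ are at most $\exp_{\lceil2(u-l)/\varepsilon\rceil+4}(\poly)$. In particular, the gap problem is in \tower.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon/2$, $J=\lceil(u-l)/\eta\rceil$, $\hat u=\eta\lceil u/\eta\rceil$, and $\hat l=\hat u-J\eta\ge0$. The algorithm solves the burst game for the period~$\eta$ and the interval~$[\hat l,\hat u]$, restricted to bursts of length less than $B_0\le\exp_{J+2}(\poly)$. This is a finite parity game of size at most $\exp_{J+3}(\poly)$. Such games can be solved in exponential time, and the winner has a positional winning strategy~\cite{Z98}.

Suppose the controller wins. The proof of Lemma~\ref{lem:burst} turns a positional strategy into a finite-state strategy that wins under~$[\hat l,\hat u]$, with schedules bounded by $B=(\hat u/\eta+1)B_0$. We have $u\le\hat u$ and $u-l\le\hat u-\hat l$. So by Lemma~\ref{lem:postpone}(1), this strategy wins under $[l,u]$ after adding a fixed offset, and its schedules remain bounded by~$B$.

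Suppose $\game$ is won under $[l,u+\varepsilon]$. We have $\hat u+\eta\le u+\varepsilon$ and $\hat u+\eta-\hat l\le u+\varepsilon-l$. So $\game$ is won under $[\hat l,\hat u+\eta]$ by Lemma~\ref{lem:postpone}(1), and an $\eta$-sampled strategy wins under $[\hat l,\hat u]$ by Lemma~\ref{lem:postpone}(2). By Lemmas~\ref{lem:burst} and~\ref{lem:short}, the controller wins the finite game. Hence the negative report is correct whenever it does not.
\qed
\end{proof}

A real is \emph{computable} (\emph{primitive recursive}) if a computable (primitive recursive) function maps each $n\ge1$ to a rational within distance $1/n$ of it.

\begin{corollary}\label{cor:margin}
Given $\game$ and rationals $0\le l\le U$ and $\varepsilon>0$, one can compute $\min\{\mar(\game,l),U\}$ up to an error of~$\varepsilon$. If the margin is finite, then no bound~$U$ is needed, and the margin is a primitive recursive real.
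\end{corollary}

\begin{proof}
Run the algorithm for $u=l,l+\varepsilon,l+2\varepsilon,\dots$, as long as $u\le U$. A strategy shows $\mar(\game,l)\ge u$, and a negative report shows $\mar(\game,l)\le u+\varepsilon$. Return the first~$u$ with a negative report, or $U$ if there is none. If the margin is finite, then a negative report occurs at the latest when $u$ exceeds it. For fixed $\game$ and~$l$ and for $\varepsilon=1/n$, the total running time is then bounded by a primitive recursive function of~$n$.
\qed
\end{proof}

For a rational~$l$, let $M_l$ be the set of all finite values $\mar(\game,l)$. It is countable, as there are countably many games. Outside this set no slack is needed, in contrast to Theorem~\ref{thm:exact}.

\begin{corollary}\label{cor:generic}
Let $l\ge0$ be rational and let $u>l$ be a real that is not in~$M_l$.
\begin{enumerate}
\item Every timed parity game that is won under $[l,u]$ is won by a finite-state strategy with bounded schedules.
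\item If $u$ is computable, then it is decidable whether a given timed parity game is won under~$[l,u]$.
\end{enumerate}
The computable reals outside $M_l$ are dense in~$(l,\infty)$.
\end{corollary}

\begin{proof}
Take rationals $a_n,b_n\to u$ and positive rationals $\varepsilon_n\to0$ with $l\le a_n$ and $a_n+\varepsilon_n<u<b_n$. They can be computed if $u$ is computable. For $n=1,2,\dots$, run the algorithm with slack~$\varepsilon_n$ on $[l,a_n]$ and on~$[l,b_n]$. A strategy returned for $[l,b_n]$ wins under~$[l,u]$. A negative report for $[l,a_n]$ shows that $\game$ is not won under~$[l,u]$. If $u<\mar(\game,l)$, the former happens once $b_n+\varepsilon_n<\mar(\game,l)$. If $u>\mar(\game,l)$, the latter happens once $a_n>\mar(\game,l)$. As $u\notin M_l$, this proves both items.

Diagonalizing over the primitive recursive functions yields a computable real that is not primitive recursive. Its rational translates are dense, and none of them is in~$M_l$ by Corollary~\ref{cor:margin}.
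\qed
\end{proof}

%-----------------------------------------------------------------------
\section{Jitter Makes a Tower Necessary}
\label{sec:lower}

In this section, we show that the nesting of types cannot be avoided. Jitter allows the environment to stop in the middle of a burst and to question the controller about the part that is still pending. The answers queue up behind that part and can be questioned in turn. With two questions per level, a finite automaton can check nested counters in this way.

\subsection{Query Games}

A \emph{referee} is a nondeterministic finite automaton with a sink~$\bad$. It has control actions $\Sigma\cup\{\$\}$ and uncontrollable actions, one of which is called \emph{ask}. Control actions for which no transition is specified lead to a second, harmless sink. We require that every path contains at most $K$ asks.

The \emph{query game} is played with a queue. First, the controller appends $m_0\$$ for a \emph{message} $m_0\in\Sigma^*$. Then the environment moves the referee along its transitions. A transition with a control action requires that action at the head of the queue and removes it. After the $j$-th ask, the controller, who sees all moves, appends $m_j\$$ for a message $m_j\in\Sigma^*$. The controller wins if $\bad$ is never reached.

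Let $u=2K+2$. We turn the referee into a plant with one clock~$x$, which is never reset. Besides two sinks $\bad$ and~$\goal$, its locations are triples $(s,i,j)$. Here, $s\ne\bad$ is a state of the referee, $i$ is the number of executed $\$$'s (capped at $K+1$), and $j$ is the number of asks. The edges are as follows.
\begin{itemize}
\item The transitions of the referee are edges. The $j$-th ask has the guard $x=2j$.
\item If $i\le j$, an uncontrollable \emph{timeout} with guard $x>2i+u+1$ leads to~$\bad$.
\item Every triple has the invariant $x\le2u$ and an uncontrollable edge to $\goal$ with guard $x=2u$.
\end{itemize}
Every infinite run reaches exactly one of the two sinks, so reaching $\goal$ and avoiding $\bad$ are the same winning condition.

\begin{lemma}\label{lem:query}
\begin{enumerate}
\item If the controller wins the query game, then the timed game is won under~$[0,u+1]$.
\item If $f$ wins the timed game under $[0,u]$, then the controller wins the query game, with a first message that is entirely pending at time~$1$ in some outcome of~$f$.
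\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, schedule $m_0\$$ at time~$0$ and $m_j\$$ immediately after the $j$-th ask. It is executed by time $2j+u+1$, so no timeout is ever enabled. The transitions of the referee in an outcome form a play of the query game, so $\bad$ is avoided.

For the second claim, we translate plays into runs: the moves after the $j$-th ask (after the start, for $j=0$), up to and including the next ask, are all made at time~$2j+2$. These times are at most~$u$, so no command becomes overdue.

Consider the run up to the $j$-th ask. We claim that the word assigned to it by~$f$ contains at least $j+1$ letters~$\$$ with timestamps at most~$2j+1$. If not, let the environment idle at time $2j+2$ and continue lazily. Then the $(j+1)$-st~$\$$ is executed strictly after time $2j+u+1$, or never. As $2j+u+1<2u$, the environment can take a timeout, unless $\bad$ has been reached already. This contradicts that $f$ wins.

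So the controller can answer with the word~$m_j$ between the $j$-th~$\$$ (or the beginning) and the $(j+1)$-st~$\$$. The word $m_0\$\cdots m_j\$$ has been scheduled before time~$2j+2$, so the following moves of the environment execute commands in order and with delays in~$[0,u]$. By Remark~\ref{rem:lazy}, every finite play thus yields a prefix of an outcome of~$f$, and therefore avoids~$\bad$. Finally, $m_0$ is pending at time~$1$ if the first step is taken at time~$2$.
\qed
\end{proof}

\subsection{Nested Counters}

An instance of the \emph{$n$-tiling problem}, for $n\ge1$, consists of a finite set of tiles, a horizontal and a vertical compatibility relation, an initial and a final tile, and a number $p\ge2$ in unary. A solution is a nonempty sequence of rows of $\exp_n(p)$ tiles that respects both relations, starts with the initial tile, and ends with the final tile. By the standard encoding of Turing machines~\cite{E97}, this problem is $n$-\expspace-hard, and it is \tower-hard if $n$ is part of the input~\cite{S16}.

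We encode rows by nested counters~\cite{S74}. Let $N_k=\exp_k(p)$. A \emph{$0$-block} is one of $p$ letters $\mathtt{d}_0,\dots,\mathtt{d}_{p-1}$. For $1\le k\le n+1$, a \emph{$k$-block} is a word
\[
\langle_k\ b_0\alpha_0\ b_1\alpha_1\cdots b_m\alpha_m\ \rangle_k .
\]
Each \emph{entry}~$b_i\alpha_i$ consists of a \emph{label}~$b_i$ and a $(k-1)$-block~$\alpha_i$, its \emph{address}. Labels are bits if $k\le n$ and tiles if $k=n+1$. For $k=1$, we require the addresses to be $\mathtt{d}_0,\dots,\mathtt{d}_{p-1}$ in this order. For $k\ge2$, we require that all entries of~$\alpha_0$ have label~$0$, and that $\alpha_m$ is the unique address all of whose entries have label~$1$. A deterministic automaton with $2^{O(n)}\poly$ states recognizes the $k$-blocks, as it needs a counter up to~$p$ and a constant amount of information per level.

Each $0$-block~$\mathtt{d}_i$ is \emph{correct} and has \emph{value}~$i$. A $k$-block with $k\ge1$ is correct if $m=N_{k-1}-1$ and each $\alpha_i$ is correct with value~$i$. For $k\le n$, its value is $\sum_ib_i2^i$. Thus there is exactly one correct $k$-block for each value below~$N_k$, and the correct $(n+1)$-blocks encode the rows.

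Consider consecutive addresses $\alpha_i,\alpha_{i+1}$ of a block of level at least~$2$, an entry $b\beta$ of~$\alpha_i$, and an entry $b'\beta'$ of~$\alpha_{i+1}$. Let $c=1$ if all earlier entries of~$\alpha_i$ have label~$1$, and $c=0$ otherwise. Then $b\oplus c$ is the bit at this position after incrementing~$\alpha_i$. We call the pair of occurrences $(\beta,\beta')$ \emph{critical} if $b'\ne b\oplus c$.

\begin{lemma}\label{lem:blocks}
Every critical pair within a correct block consists of two different correct blocks. Every incorrect block contains a critical pair of two equal correct blocks.
\end{lemma}

\begin{proof}
In a correct block, $\alpha_{i+1}$ is the increment of~$\alpha_i$. So its entry with address~$\beta$ has label $b\oplus c$, which proves the first claim.

For the second, take an incorrect block of minimal level~$k$ within the given one. Then $k\ge2$ and its addresses are correct. The first has value~$0$, and the last is the only one with value $N_{k-1}-1$. Hence some $\alpha_{i+1}$ differs from the increment of~$\alpha_i$, say in bit~$j$. The addresses with value~$j$ in $\alpha_i$ and $\alpha_{i+1}$ form the required pair.
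\qed
\end{proof}

\subsection{The Referee}

The referee settles \emph{disputes}. A dispute of level $k\le n$ concerns a set of \emph{admissible} pairs $(\alpha,\alpha')$ of occurrences of $k$-blocks. Both occurrences are in the queue when the dispute is opened, and $\alpha$ precedes~$\alpha'$. The environment claims that some admissible pair consists of equal blocks. Opening a dispute abandons the previous one.

Each message has an expected format, given below. Directly after a message has been appended, the environment may \emph{object} to it. The referee then skips the queue up to this message, and the environment has two options. It can have the message parsed, and wins if and only if the format is violated. Or it can choose a level and open a dispute about the critical pairs of that level within the message.

The expected format of~$m_0$ is a nonempty sequence of $(n+1)$-blocks whose tiles respect the horizontal relation, start with the initial tile, and end with the final tile. The environment may object to~$m_0$. Alternatively, it may open a dispute of level~$n$ about the pairs of addresses of entries that lie in consecutive $(n+1)$-blocks and have vertically incompatible tiles.

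In a dispute of level~$0$, the environment marks an admissible pair while the queue is read, and wins if and only if the two letters are equal. A dispute of level $k\ge1$ has two stages.
\begin{description}
\item[{\sl Stage 1:}] The environment reads the queue up to and including the opening bracket of a $k$-block~$\alpha$, marks it, and asks. The expected answer is a $k$-block~$\gamma$, which is meant to be a copy of~$\alpha$. The environment may object, proceed to Stage~2, or open a dispute of level $k-1$ about
\begin{enumerate}
\item[(a)] the pairs $(\beta,\beta')$ of addresses of an entry of~$\alpha$ and an entry of~$\gamma$ with different labels.
\end{enumerate}
\item[{\sl Stage 2:}] The environment reads on, up to and including the opening bracket of a block~$\alpha'$ such that $(\alpha,\alpha')$ is admissible, and asks. The expected answer is a bit~$b$ followed by a $(k-1)$-block~$\beta$. It is meant to say that the label at address~$\beta$ is $b$ in~$\gamma$ and $1-b$ in~$\alpha'$. The environment may object, or open a dispute of level $k-1$ about either
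\begin{enumerate}
\item[(b)] the pairs $(\beta',\beta)$ such that $b\beta'$ is an entry of~$\alpha'$, or
\item[(c)] the pairs $(\beta',\beta)$ such that $(1-b)\beta'$ is an entry of~$\gamma$.
\end{enumerate}
\end{description}
Any other behavior of the environment leads to the harmless sink.

The blocks in (a)--(c) are still in the queue, in the stated order. Indeed, only the opening bracket of $\alpha$ has been read in Stage~1, only that of $\alpha'$ in Stage~2, and $\gamma$ was appended behind~$\alpha'$. Since labels precede addresses, the referee can check admissibility when it reads the first letter of the second block of a pair. To do so, it stores the level, kind, and stage of the dispute, the numbers of messages requested and read, the current nesting level, and constantly many letters and bits. So it can be constructed in time $2^{O(n)}\poly$. The levels of successive disputes decrease, so there are at most $K=2n$ asks.

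\begin{lemma}\label{lem:referee}
The controller wins the query game with first message~$m_0$ if and only if $m_0$ is a sequence of correct $(n+1)$-blocks that encodes a solution.
\end{lemma}

\begin{proof}
Let $m_0$ encode a solution. The controller maintains that all messages have their expected format, all blocks are correct, and every admissible pair of the current dispute consists of different blocks. For disputes about critical pairs, the last property follows from Lemma~\ref{lem:blocks}. For the dispute about tiles, it holds because the rows respect the vertical relation. In Stage~1, the controller answers $\gamma=\alpha$, which gives the property for~(a). In Stage~2, we have $\gamma=\alpha\ne\alpha'$. The controller answers with an address~$\beta$ at which $\gamma$ and $\alpha'$ differ, preceded by the label of~$\gamma$ at that address. This gives the property for (b) and~(c). So neither parsing nor a dispute of level~$0$ leads to~$\bad$.

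For the converse, we show by induction on~$k$ that the environment wins a dispute of level~$k$ that has an admissible pair $(\alpha,\alpha')$ of equal correct blocks. This is clear for $k=0$. For $k\ge1$, the environment uses this pair in the two stages. If an answer violates its format, the environment has it parsed. If an answer contains an incorrect block, the environment objects and wins by Lemma~\ref{lem:blocks} and the induction hypothesis. So assume that the answers are correct.

If $\gamma\ne\alpha$, then their labels differ at some address. Hence (a) has a pair of equal correct blocks, and the induction hypothesis applies. If $\gamma=\alpha$, the environment proceeds to Stage~2. Now $\gamma=\alpha'$, and this block has an entry with address~$\beta$. If its label is~$b$, the induction hypothesis applies to~(b), and otherwise to~(c).

Finally, let $m_0$ not encode a solution. Then it violates its format, contains an incorrect block, or has vertically incompatible tiles at equal addresses in consecutive correct rows. The environment wins by parsing in the first case, and by a dispute with a pair of equal correct blocks in the other two.
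\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $u=4n+2$. The following holds both for reachability and for safety games with one clock.
\begin{enumerate}
\item It is $n$-\expspace-hard to distinguish games that are won under $[0,u+1]$ from games that are not won under~$[0,u]$.
\item There is a game of size $2^{O(n)}$ that is won under $[0,u+1]$, but in which every strategy winning under $[0,u]$ has an outcome with at least $\exp_n(2)$ simultaneously pending commands.
\end{enumerate}
Furthermore, the gap problem is \tower-complete.
\end{theorem}

\begin{proof}
Given an instance of the $n$-tiling problem, construct the referee and from it the timed game, with $K=2n$. This takes time $2^{O(n)}\poly$. By Lemmas~\ref{lem:query} and~\ref{lem:referee}, the game is won under $[0,u+1]$ if the instance has a solution, and it is not won under $[0,u]$ otherwise. The reduction is polynomial for fixed~$n$, which proves the first claim. It is elementary if $n$ is part of the input, which together with Theorem~\ref{thm:main} proves \tower-completeness.

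For the second claim, take $p=2$ and a single tile that is compatible with itself. By the same two lemmas, every strategy winning under $[0,u]$ has an outcome in which the encoding of a solution is pending at time~$1$. This encoding has at least $\exp_n(2)$ letters.
\qed
\end{proof}

%-----------------------------------------------------------------------
\section{Conclusion}

For a controller that observes the plant and acts on it through one FIFO channel, no bound on the schedule has to be assumed. An arbitrarily small slack in the delay yields such a bound, a finite-state strategy, and a conclusive negative answer when no strategy is found. In particular, finite delay margins are computable reals. The worst-case cost is a tower of exponentials whose height is linear in the ratio of jitter to slack. For a bounded ratio, the algorithm is elementary whatever the latency.

We leave two questions open. The first is whether one can decide that a margin is infinite. The second is which reals occur as margins. We have shown that they are primitive recursive, and by Corollary~\ref{cor:generic} any sharper description gives further intervals for which these games can be solved exactly.

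\end{document}
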